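\documentclass[runningheads,a4paper]{llncs}
\usepackage{times,amsmath,amssymb}

\newcommand{\qcm}{\mathcal{M}}
\newcommand{\uni}{\mathcal{U}}
\newcommand{\network}{\mathcal{N}}
\newcommand{\sub}{\mathcal{S}}
\newcommand{\gen}{\mathfrak{G}}
\newcommand{\id}{\mathit{id}}
\newcommand{\Cons}{\textsc{Cons}}
\newcommand{\Lab}{\textsc{Label}}
\newcommand{\Cyc}{\textsc{Cycle}}
\newcommand{\Pth}{\textsc{Path}}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent\textbf{Keywords:} #1}

\begin{document}

\title{On Sparse Networks over Distributive Subalgebras:\\ A Classification up to Linear-Time Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On Sparse Networks over Distributive Subalgebras}
\institute{}
\maketitle

\begin{abstract}
Distributive subalgebras are classes of qualitative spatial or temporal relations for which path consistency computes minimal networks. This paper determines, up to linear-time reductions, the complexity of two reasoning tasks over every such subalgebra. The calculus is assumed to be a finite relation algebra in which the identity is basic and path consistent basic networks are consistent. We show that deciding consistency is equivalent to detecting a cycle of length $\kappa$ in a layered digraph, and that computing the minimal relations of the given constraints is equivalent to answering a list of queries for paths of length $\rho$. The value $\infty$ stands for unbounded reachability. The ranks $\kappa$ and $\rho$ are computable and depend only on the calculus. We further prove that $\rho$ is the position of the homogeneous model of the calculus in Shelah's strong order hierarchy, and that $\kappa=\rho$ when $\rho$ is finite. It follows that consistency over a distributive subalgebra takes linear time whenever the calculus is semialgebraic, while for RCC5 and RCC8 the quadratic exponent is optimal under the $k$-cycle hypothesis.

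\keywords{Qualitative Calculi; Distributive Subalgebra; Sparse Constraint Network; Fine-Grained Complexity; Strong Order Property}
\end{abstract}

\section{Introduction}

Qualitative spatial and temporal reasoning describes configurations by finitely many binary relations, which together form a \emph{qualitative calculus}. Familiar examples are the Point Algebra (PA), the Interval Algebra (IA) \cite{Allen}, the Cardinal Relation Algebra (CRA), the Rectangle Algebra (RA), and the Region Connection Calculi RCC5 and RCC8 \cite{RCC}. Information is given as a network of constraints $(u\,R\,v)$. The \emph{consistency problem} asks whether the network has a solution, and the \emph{minimal labelling problem} asks for the strongest relations that it entails.

A subalgebra of a calculus is \emph{distributive} if weak composition distributes over non-empty intersections. The notion arose in the study of redundant RCC8 constraints \cite{Prime}. Long and Li \cite{LL} characterised it by a Helly property and proved that, under two general assumptions on the calculus, path consistency solves both problems over every distributive subalgebra. They also listed the maximal distributive subalgebras of the six calculi above.

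A main aim of \cite{LL} was to reason with networks that have many variables and few constraints. The two methods proposed there, variable elimination and partial path consistency, were developed into algorithms in \cite{VE} and \cite{DPC}. Both process the triangles of a triangulation of the constraint graph. They are fast on graphs of small treewidth, but their worst case is cubic in the number $n$ of variables even when there are only $O(n)$ constraints. For PA, by contrast, consistency can be decided in linear time through strongly connected components \cite{Beek}. This leaves open how fast one can reason over a given distributive subalgebra, and which feature of the calculus decides the matter.

In this paper we answer both questions, up to linear-time reductions, for every calculus that satisfies the assumptions of \cite{LL}. We attach two ranks $\kappa\le\rho$ in $\{1,2,\dots,\infty\}$ to a distributive subalgebra. Consistency is equivalent to detecting a $\kappa$-cycle in a layered digraph. Minimal labelling of the given constraints is equivalent to deciding, for each of a list of pairs of vertices, whether a path of length $\rho$ joins them. At rank $\infty$ these become reachability problems. The equivalences are unconditional and every value occurs. So the infinitely many reasoning problems fall into two chains of standard graph problems, with no case left over.

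The ranks turn out to be invariants of the calculus. We show that $\rho$ is the strong order rank of its homogeneous model. Thus Shelah's hierarchy $\mathrm{SOP}_k$ \cite{Shelah}, which was introduced to classify unstable first-order theories, measures the cost of minimal labelling level by level. We also show that $\kappa=1$ exactly when the calculus has $2^{O(n\log n)}$ consistent scenarios on $n$ variables. This gives linear-time consistency for the distributive subalgebras of all semialgebraic calculi at once.

Several ingredients come from earlier work. Our starting point, that minimal relations are intersections over walks, is the usual algebraic path argument, which for constraints goes back to Montanari \cite{Montanari}. Descriptions of inconsistency by forbidden cycles are known for metrically homogeneous graphs \cite{HKK} and for basic IA relations \cite{MinIA}. We search for walks in the product graph used for regular path queries \cite{MW}, whose fine-grained complexity is studied in \cite{CS}. On the model-theoretic side the closest result is due to Conant \cite{Conant}, who computed the strong order rank of generalised Urysohn spaces from their totally ordered distance monoids. The main new step here is to show that a walk of any length can be handled by connected components except at a bounded number of its edges, and that the least such bound is also a lower bound.

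Section 2 recalls the necessary notions and defines the graph problems. Section 3 introduces critical words and the two ranks, and Section 4 proves the classification. Section 5 identifies the ranks as invariants of the calculus. Section 6 discusses particular calculi and running times, and Section 7 concludes. One proof is given in the Appendix.

\section{Qualitative Calculi and Sparse Networks}

In this section we fix our assumptions, describe minimal relations by walks, and state the problems to be compared.

\subsection{Distributive Subalgebras}

A \emph{qualitative calculus} $\qcm$ on a domain $\uni$ is a finite Boolean algebra of binary relations on $\uni$ that is closed under converse. Its atoms are the \emph{basic} relations, and $\star$ is the universal relation. The \emph{weak composition} $R\diamond S$ is the least relation of $\qcm$ that contains $R\circ S$. We write it as a product $RS$.

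A complete network $\{v_iR_{ij}v_j\}$, with $R_{ji}=R_{ij}^{-1}$ and $R_{ii}$ the identity, is \emph{path consistent} if $\varnothing\ne R_{ij}\subseteq R_{ik}R_{kj}$ for all $i,j,k$. It is a \emph{scenario} if all $R_{ij}$ are basic. As in \cite{LL}, we assume throughout that
\begin{align}
&\text{$\qcm$ is a relation algebra under $\diamond$, and the identity $\id$ is a basic relation;}\label{a1}\\
&\text{every path consistent scenario over $\qcm$ is consistent.}\label{a2}
\end{align}

A \emph{subalgebra} contains the basic relations and is closed under converse, weak composition and intersection. It is \emph{distributive} if $R(S\cap T)=RS\cap RT$ and $(S\cap T)R=SR\cap TR$ for all of its relations with $S\cap T\ne\varnothing$. The \emph{minimal relation} of two variables in a network is the least relation of $\qcm$ that holds between them in all solutions. A network is \emph{minimal} if each of its constraints is the minimal relation.

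\begin{theorem}[{\cite[Theorems 1 and 2]{LL}}]\label{thm:LL}
A subalgebra is distributive if and only if each finite family of its relations that intersect pairwise has non-empty intersection. A path consistent network over a distributive subalgebra is consistent and minimal.
\end{theorem}

Call $R$ \emph{reflexive} if $\id\subseteq R$, and \emph{irreflexive} otherwise. The cycle law of relation algebras gives
\begin{equation}\label{eq:cyc}
RS\text{ is reflexive}\quad\Leftrightarrow\quad R\cap S^{-1}\ne\varnothing .
\end{equation}
We use two consequences repeatedly. First, whether a product is reflexive does not change when we take its converse or \emph{rotate} its factors cyclically. Second, $RR^{-1}$ is reflexive for $R\neq\varnothing$, so \emph{cancelling} two adjacent factors $R,R^{-1}$ can only shrink a product.

In particular, products of non-empty relations are non-empty, and $R\,\star=\star\,R=\star$ for $R\ne\varnothing$. Adding $\star$ to a distributive subalgebra therefore gives a distributive subalgebra. From now on, $\sub$ is a distributive subalgebra that contains $\star$, and $\sub^+$ is the finite monoid of its non-empty relations.

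\subsection{Walks}

A \emph{network} $\network$ over $\sub$ is a list of $m$ constraints $(u\,R\,v)$ with $R\in\sub^+$. Its set $V$ of $n$ variables consists of those that occur in the list. Each constraint gives a \emph{step} from $u$ to $v$ with label $R$ and a step from $v$ to $u$ with label $R^{-1}$. A \emph{walk} $W$ is a sequence of consecutive steps, and its \emph{label} $[W]$ is the product of their labels. An empty walk has label $\id$.

\begin{lemma}\label{lem:walk}
A network over $\sub$ is consistent if and only if every closed walk has a reflexive label. In that case the minimal relation of $u$ and $v$ is the intersection $J(u,v)$ of the labels of all walks from $u$ to $v$, or $\star$ if there is no such walk.
\end{lemma}
\begin{proof}
Every solution satisfies $(u\,[W]\,v)$ for each walk $W$ from $u$ to $v$. This proves necessity and shows that $J$ is entailed.

Suppose that all closed walks have reflexive labels. We may add $(u\star v)$ for all pairs, since a walk that uses such a constraint has label $\star$. By \eqref{eq:cyc}, the labels of any two walks from $u$ to $v$ intersect. Hence $J(u,v)\in\sub^+$ by Theorem~\ref{thm:LL}. By distributivity,
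\[
J(u,w)J(w,v)=\bigcap_{W,W'}[W][W']\supseteq J(u,v),
\]
where $W$ runs from $u$ to $w$ and $W'$ from $w$ to $v$. So $J$ is a path consistent network over $\sub$ that is equivalent to $\network$, and Theorem~\ref{thm:LL} applies. \qed
\end{proof}

\subsection{Reasoning Problems and Graph Problems}

The problem $\Cons(\sub)$ asks whether a network over $\sub$ is consistent. The problem $\Lab(\sub)$ asks for the minimal relation of $u$ and $v$ for every listed constraint $(u\,R\,v)$. Any other pair can be queried by listing it with $\star$. We compare these with the following problems, where $k\geq 1$ is an integer.
\begin{itemize}
\item $\Cyc_k$: given a digraph with layers $V_i$ ($i\in\mathbb{Z}_k$), all of whose arcs lead from a layer $V_{i-1}$ to $V_i$, decide whether it has a directed cycle of length $k$.
\item $\Pth_k$: given a digraph with layers $V_0,\dots,V_k$, all of whose arcs lead from a layer $V_{i-1}$ to $V_i$, and a list of pairs in $V_0\times V_k$, decide for each pair whether a directed path joins it.
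\item $\Cyc_\infty$: given an acyclic digraph and a list of pairs $(s,t)$ of distinct vertices, decide whether there is a directed path from $s$ to $t$ for \emph{some} listed pair.
\item $\Pth_\infty$: given the same input, decide this for \emph{each} listed pair.
\end{itemize}
The problems $\Cyc_1$, $\Cyc_2$ and $\Pth_1$ are solved in linear time by radix sort. The problem $\Cyc_3$ is triangle detection, and $\Pth_2$ is the all-edges triangle problem. By colour coding \cite{Colour}, $\Cyc_k$ is equivalent, under randomised reductions, to finding a $k$-cycle in an arbitrary digraph.

We work on a word RAM and regard the calculus as fixed. A \emph{linear-time reduction} builds one instance of the target problem and reads off the answer, both deterministically in linear time. Two problems are \emph{equivalent} if each has such a reduction to the other. Subdividing arcs and adding pendant paths reduces $\Cyc_k$ to $\Cyc_{k+1}$ and $\Pth_k$ to $\Pth_{k+1}$.

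\section{Critical Words}

A closed walk that proves inconsistency may be very long. In this section we count the places at which such a walk really depends on individual constraints.

\subsection{Two Ranks}

For $R\in\sub^+$, the reflexive relations $(RR^{-1})^r$ increase with $r$. They stabilise at a symmetric idempotent relation $E(R)\in\sub^+$. Put
\[
R^\sharp=RR^{-1}R,\qquad R^\infty=E(R)R .
\]
Thus $R^\sharp$ inserts one zigzag, and $R^\infty$ is the analogue for $\diamond$ of Riguet's difunctional closure \cite{Riguet}. Both operations are monotone, $R\subseteq R^\sharp\subseteq R^\infty$, and $R^\sharp=R$ implies $R^\infty=R$. Since $R^\infty(R^\infty)^{-1}=E(R)$, we have $(R^\infty)^\sharp=R^\infty$. Cancelling $P^{-1}P$ and $QQ^{-1}$ gives
\begin{equation}\label{eq:factor}
PR^\sharp Q\subseteq(PRQ)^\sharp,\qquad PR^\infty Q\subseteq(PRQ)^\infty .
\end{equation}

\begin{definition}
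A word $(R_1,\dots,R_k)$ over $\sub^+$ is \emph{critical} if its product is irreflexive, but becomes reflexive when any one letter $R_i$ is replaced by $R_i^\sharp$. A relation $R$ is \emph{transient} if $R^j$ is reflexive for all large $j$, and \emph{sharp} if $R^j$ is reflexive for all $j\ge2$. A word is transient or sharp if its product is.

We write $\rho(\sub)$ for the supremum of the lengths of critical words, and $\kappa(\sub)$ for the supremum of the lengths of transient critical words. A rank is $1$ if there is no such word.
\end{definition}

These properties of words are invariant under rotation. A relation that contains a transient relation is transient. By \eqref{eq:factor}, multiplying two adjacent letters of a critical word gives a shorter critical word with the same product.

\begin{lemma}\label{lem:thick}
Suppose that $R_1\cdots R_k$ is irreflexive, but becomes reflexive when any one $R_i$ is replaced by $R_i^\infty$. Then there is a critical word $(Q_1,\dots,Q_k)$ with $R_i\subseteq Q_i$ for all $i$.
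\end{lemma}
\begin{proof}
Choose $Q_i\in\sub^+$ with $R_i\subseteq Q_i\subseteq R_i^\infty$, jointly maximal subject to $Q_1\cdots Q_k$ being irreflexive. Note that $Q_i^\sharp\subseteq R_i^\infty$. If replacing $Q_i$ by $Q_i^\sharp$ left the product irreflexive, maximality would give $Q_i=Q_i^\sharp$. Then $Q_i=Q_i^\infty\supseteq R_i^\infty$, contrary to the hypothesis. \qed
\end{proof}

\subsection{Longest Critical Words}

To encode $k$-cycles by a critical word, we must ensure that walks which go round several times cause no inconsistency. The next lemma shows that this is automatic for a longest word.

\begin{lemma}\label{lem:longer}
Let $(R_1,\dots,R_k)$ be critical with product $P$, and let $P^j$ be irreflexive for some $j\ge2$. Then there is a critical word of length $k+1$ whose product contains $P^j$.
\end{lemma}
\begin{proof}
Write $P^j$ as $j$ rounds of $k$ letters. Apply $\sharp$ at a maximal set of positions such that the product stays irreflexive. A round in which some letter has been changed is reflexive, so some round is unchanged. Rotating it to the front, we obtain an irreflexive product $R_1\cdots R_kU$ with $U\supseteq P^{j-1}$. By maximality, it becomes reflexive when any $R_i$ is replaced by $R_i^\sharp$. In view of Lemma~\ref{lem:thick}, it remains to show that $PU^\infty$ is reflexive.

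Put $F=E(P)$. By \eqref{eq:factor}, $P^\sharp$ is reflexive, and hence so is $FP$. Therefore $Q=P\cap F$ is non-empty, and
\[
P\subseteq PQ^{-1}Q\subseteq PP^{-1}F\subseteq F .
\]
It follows that $P^j\subseteq F$, so $FP^j$ is reflexive by \eqref{eq:cyc}. Since $UU^{-1}\supseteq PP^{-1}$, we have $U^\infty\supseteq FP^{j-1}$. Thus $PU^\infty$ contains $PFP^{j-1}$, a rotation of $FP^j$. \qed
\end{proof}

Infinite ranks have a finite witness. Call $(e,B)$ a \emph{pumping pair} if $e,B\in\sub^+$, $ee=e$, $eB$ is irreflexive and $e^\sharp B$ is reflexive. The pair is \emph{sharp} if $eB$ is.

\begin{proposition}\label{prop:rank}
The ranks $\rho=\rho(\sub)$ and $\kappa=\kappa(\sub)$ are computable from $\sub$ and its composition table, and the following hold.
\begin{enumerate}
\item[(a)] $\rho=\infty$ iff there is a pumping pair, and $\kappa=\infty$ iff there is a sharp one.
\item[(b)] For each integer $k$ with $2\le k\le\kappa$ there is a sharp critical word of length $k$.
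\item[(c)] If $\rho$ is finite, then $\kappa=\rho$.
\end{enumerate}
\end{proposition}
\begin{proof}
If $(e,B)$ is a pumping pair, then $ee^\sharp=e^\sharp e=e^\sharp$. With \eqref{eq:factor}, this shows that the words $(e,\dots,e,eB)$ are critical. They have every length and have product $eB$.

Conversely, Ramsey's theorem gives a computable $\ell$ such that each word of length at least $\ell$ has a non-empty block of consecutive letters with idempotent product $e$. Take a critical word of such a length, rotate the block to the front, and let $B$ be the product of the rest. By \eqref{eq:factor}, $(e,B)$ is a pumping pair.

If the word was transient, let $j\ge1$ be largest such that $(eB)^j$ is irreflexive. Replace its $j$ factors $e$ by $e^\sharp$ one at a time. The final product is reflexive, so some replacement turns an irreflexive product into a reflexive one. Rotate that factor $e$ to the front and let $B'$ be the product of the rest. Then $(e,B')$ is a pumping pair and $eB'\supseteq(eB)^j$. By the choice of $j$, the pair is sharp. This proves (a). It also shows that both ranks are found by inspecting the words of length at most $\ell$.

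For (b) with $\kappa=\infty$, use the words $(e,\dots,e,eB)$. If $2\le\kappa<\infty$, a transient critical word of length $\kappa$ is sharp, since otherwise Lemma~\ref{lem:longer} gives a longer transient one. Shorter words are obtained by multiplying letters. In the same way, if $2\le\rho<\infty$, a critical word of length $\rho$ is sharp, which proves (c). \qed
\end{proof}

\subsection{Cutting a Walk}

We shall cut a walk into segments separated by single steps, and replace the label $U$ of each segment by $U^\infty$. The following lemma bounds the number of separating steps that cannot be absorbed into the segments. Indices are taken modulo $s$.

\begin{lemma}\label{lem:cut}
Let $s\ge2$ and $U_i,A_i\in\sub^+$, and let $\Pi=U_1^\infty A_1\cdots U_s^\infty A_s$ be irreflexive. Call $i$ \emph{needed} if $\Pi$, read cyclically, becomes reflexive when $U_i^\infty A_iU_{i+1}^\infty$ is replaced by $(U_iA_iU_{i+1})^\infty$. If exactly $t\ge1$ indices are needed, then there is a critical word of length $t$ whose product contains a rotation of $U_1A_1\cdots U_sA_s$.
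\end{lemma}
\begin{proof}
Put $D_i=U_i^\infty$ and $F_i=D_iD_i^{-1}=E(U_i)$, so that $F_iD_i=D_i$. Let $X_i=D_iA_iF_{i+1}$. Then $X_1\cdots X_s=\Pi F_1$. This is irreflexive, being a rotation of $F_1\Pi=\Pi$, and it contains $U_1A_1\cdots U_sA_s$.

Let $Z_i=D_iA_iD_{i+1}$. As $F_{i+1}$ is symmetric and idempotent, $X_iX_i^{-1}=Z_iZ_i^{-1}$. Hence
\[
X_i^\infty D_{i+1}=E(Z_i)X_iD_{i+1}=Z_i^\infty\supseteq(U_iA_iU_{i+1})^\infty .
\]
Since $X_{i+1}$ begins with $D_{i+1}$ and $F_i$ is reflexive, replacing $X_i$ by $X_i^\infty$ makes the product reflexive whenever $i$ is needed. Group the cyclic word $(X_1,\dots,X_s)$ into $t$ blocks of consecutive letters, each with one needed index. By \eqref{eq:factor}, Lemma~\ref{lem:thick} applies to the products of the blocks. \qed
\end{proof}

Let $W$ be a closed walk with irreflexive label. A \emph{cut} of $W$ of \emph{size} $t\ge1$ writes a rotation of $W$ as $W_1a_1\cdots W_ta_t$, where the $W_i$ are possibly empty walks, the $a_i$ are single steps, and $[W_1]^\infty[a_1]\cdots[W_t]^\infty[a_t]$ is irreflexive. Taking all $W_i$ empty gives a cut. In a cut of least size $t\ge2$ every index is needed, so Lemma~\ref{lem:cut} yields the following.

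\begin{corollary}\label{cor:cut}
A closed walk $W$ with irreflexive label has a cut of size at most $\rho(\sub)$. If $[W]$ is transient, it has one of size at most $\kappa(\sub)$.
\end{corollary}

\section{Consistency and Minimal Labelling}

We can now state the main result. Its two directions are proved in the two subsections below.

\begin{theorem}\label{thm:main}
Let $\qcm$ satisfy \eqref{a1} and \eqref{a2}, and let $\sub$ be a distributive subalgebra of $\qcm$ containing $\star$, with ranks $\kappa$ and $\rho$. Under linear-time reductions, $\Cons(\sub)$ is equivalent to $\Cyc_\kappa$, and $\Lab(\sub)$ is equivalent to $\Pth_\rho$.
\end{theorem}

\subsection{From Graphs to Networks}

At rank $1$ the graph problems take linear time and there is nothing to prove. Let $k\ge2$. Given a word $(R_1,\dots,R_k)$ and a layered digraph $G$, let $\network(G)$ have the constraint $(u\,R_i\,v)$ for each arc $u\to v$ from $V_{i-1}$ to $V_i$. A step is \emph{forward} if it follows its arc and \emph{backward} otherwise. By cancellation, the label of a walk with $r\ge0$ more forward than backward steps contains the product of the $r$ consecutive letters that start at its first layer.

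\begin{lemma}\label{lem:layer}
Let $(R_1,\dots,R_k)$ be critical, with $k\geq2$.
\begin{enumerate}
\item[(a)] If the word is sharp and $G$ is an instance of $\Cyc_k$, then $\network(G)$ is consistent iff $G$ has no directed $k$-cycle.
\item[(b)] If $G$ is the digraph of an instance of $\Pth_k$, then $\network(G)$ is consistent. The minimal relation of $s\in V_0$ and $t\in V_k$ is irreflexive iff there is a directed path from $s$ to $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P=R_1\cdots R_k$. We use Lemma~\ref{lem:walk}.

(a) A directed $k$-cycle has label $P$, up to rotation. Suppose there is none, and let $W$ be a closed walk. After reversing $W$ if necessary, it has $jk$ more forward than backward steps for some $j\ge0$. Its label contains a rotation of $P^j$, which is reflexive unless $j=1$.

If $j=1$, then $W$ has a backward step, say from $V_i$ to $V_{i-1}$. Rotate $W$ to begin with it. The label then contains $R_i^{-1}R_iR_{i+1}\cdots R_{i-1}R_i$. This is a rotation of $R_1\cdots R_i^\sharp\cdots R_k$, and so is reflexive.

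(b) The label of every closed walk cancels to $\id$. A directed path from $s$ to $t$ has label $P$. Any other walk from $s$ to $t$ has a backward step, say from $V_i$ to $V_{i-1}$. Cancelling before and after that step shows that its label contains $R_1\cdots R_i^\sharp\cdots R_k$. \qed
\end{proof}

With Proposition~\ref{prop:rank}, this gives the reductions for finite ranks. In (b), the queried pairs are listed with $\star$. For infinite ranks we use pumping pairs.

\begin{lemma}\label{lem:dag}
If there is a pumping pair, then $\Pth_\infty$ reduces to $\Lab(\sub)$. If there is a sharp one, then $\Cyc_\infty$ reduces to $\Cons(\sub)$.
\end{lemma}
\begin{proof}
Let $(e,B)$ be the pair, and label every arc of the acyclic digraph by $e$. As $e$ is idempotent, the label of a non-empty walk is an alternating product of $e$ and $e^{-1}$. A non-empty closed walk has steps in both directions, so its label is, up to rotation, a power of $ee^{-1}$. It is therefore reflexive.

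For $\Pth_\infty$, give each listed pair $(s,t)$ two new vertices and arcs $s'\to s$ and $t\to t'$, and query $(s',t')$. A walk from $s'$ to $t'$ has label $(ee^{-1})^re$, where $r=0$ if the walk is directed and $r\ge1$ otherwise. So the minimal relation is contained in $e$ if $t$ is reachable from $s$, and contains $e^\sharp$ if it is not. These cases differ because $e^\sharp\not\subseteq e$.

For $\Cyc_\infty$, put $C=eBe$ and add $(t\,C\,s)$ for each listed pair. A directed path from $s$ to $t$ gives a closed walk with label $eC=eBe$. This is a rotation of $eeB=eB$, hence irreflexive.

Suppose that no listed pair is joined by a directed path, and let $W$ be a closed walk that uses some added constraint. If $x,y\in\{e,e^{-1}\}$ and $w$ is a product of such factors, then $xwy\supseteq xy$ by idempotence and cancellation. Both $C$ and $C^{-1}$ begin and end with such a factor. So deleting the steps in the digraph can only shrink the cyclic product, and leaves a word in $C$ and $C^{-1}$. After reversing $W$ if necessary, this word has $j\ge0$ more letters $C$ than $C^{-1}$. There are three cases.
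\begin{itemize}
\item If $j\ne1$, the word cancels to $C^j$. This is $\id$ for $j=0$. For $j\ge2$ it equals $(eB)^je$, a rotation of the reflexive relation $(eB)^j$.
\item If $j=1$ and $C^{-1}$ occurs, the word cancels, after rotation, to $C^{-1}CC$. This is a rotation of $C^\sharp\supseteq e^\sharp Be$, which is reflexive since $ee^\sharp B=e^\sharp B$.
\item Otherwise $W$ consists of one step $(t\,C\,s)$ and a walk from $s$ to $t$ in the digraph, with label $w$ say. That walk has a backward step, so $ewe\supseteq e^\sharp$. The label of $W$ is a rotation of $(ewe)B\supseteq e^\sharp B$.
\end{itemize}
In each case $[W]$ is reflexive, so the network is consistent. \qed
\end{proof}

\subsection{From Networks to Graphs}

The \emph{product graph} $\Gamma$ of $\network$ has vertex set $V\times\sub^+$. For every step from $u$ to $v$ with label $A$ and every $R\in\sub^+$, it has an arc $(u,R)\to(v,RA)$. Its size is $O(m)$. There is a walk from $u$ to $v$ with label $U$ iff $(v,U)$ is reachable from $(u,\id)$.

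By Lemma~\ref{lem:walk}, $\Cons(\sub)$ asks whether some $(v,R)$ with $R$ irreflexive is reachable from $(v,\id)$. Likewise, $\Lab(\sub)$ is answered by $O(m)$ reachability queries. After contracting the strongly connected components of $\Gamma$, and answering queries within a component directly, we have reductions to $\Cyc_\infty$ and $\Pth_\infty$. For finite ranks we need two linear-time procedures.

For $U\in\sub^+$, let $H_U$ be the bipartite graph with vertices $v^-$ and $v^+$ for $v\in V$, in which $u^-$ is adjacent to $v^+$ iff some walk from $u$ to $v$ has label $U$. If $u^-$ and $v^+$ lie in one component, then some walk from $u$ to $v$ has a label $(UU^{-1})^rU\subseteq U^\infty$. The graph $H_U$ may have quadratically many edges, but we only need its components.

\begin{lemma}\label{lem:comp}
The connected components of $H_U$ can be computed in time $O(m)$.
\end{lemma}
\begin{proof}
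Add to $\Gamma$ the sources $u^-$ with arcs $u^-\to(u,\id)$, and the sinks $v^+$ with arcs $(v,U)\to v^+$. Using two searches, delete all vertices that lie on no directed walk from a source $u^-$ to a sink $v^+$. The deleted sources and sinks are the isolated vertices of $H_U$. Compute the components of the remaining graph, ignoring directions.

Adjacent vertices of $H_U$ clearly fall in the same component. Conversely, let $z$ be a remaining vertex. The sources that reach $z$ and the sinks reached from $z$ span a complete bipartite subgraph of $H_U$ with both sides non-empty. So $z$ determines a component of $H_U$. The two ends of an arc are reached from a common source and determine the same component. \qed
\end{proof}

\begin{lemma}\label{lem:persist}
There is an $O(m)$-time test that rejects only inconsistent networks, and rejects every network that has a closed walk whose label is not transient.
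\end{lemma}
\begin{proof}
Fix $p\geq1$ such that $R^p$ is idempotent for all $R\in\sub^+$. If the label $R$ of a closed walk is not transient, then $K=R^j$ is irreflexive for some $j\ge p$. Repeating the walk gives a closed walk with label $K$, and $K^{p+1}=K$.

Consider each irreflexive $K\in\sub^+$ with $K^{p+1}=K$. The set of $l\ge1$ for which $K^l$ is reflexive is closed under addition, and membership depends only on $l$ modulo $p$. So it is either empty, in which case we put $d=0$, or consists of the positive multiples of some $d\ge2$.

Give the arcs of $\Gamma$ weight $0$, and add arcs $(v,K)\to(v,\id)$ of weight $1$. A directed closed walk of weight $l\ge1$ yields a closed walk of $\network$ with label $K^l$. A closed walk of $\network$ with label $K$ yields one of weight $1$. It therefore suffices to reject iff some directed closed walk has a weight outside $d\mathbb{Z}$.

In each strongly connected component, take a spanning tree directed away from a root, and let $f(z)$ be the weight of the tree path to $z$. Check that every arc $y\to z$ inside the component has weight $f(z)-f(y)$ modulo $d$. If so, all closed walks have weight in $d\mathbb{Z}$. If an arc $y\to z$ fails, then a path from $z$ to the root completes two closed walks whose weights differ modulo $d$. \qed
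\end{proof}

\paragraph{Consistency for finite $\kappa$.}
First run the test of Lemma~\ref{lem:persist}. If it does not reject, consider each of the finitely many sequences $(U_1,A_1,\dots,U_t,A_t)$ with $1\le t\le\kappa$ for which $U_1^\infty A_1\cdots U_t^\infty A_t$ is irreflexive. Build a digraph with $t$ cyclically ordered layers, whose $i$th layer is the set of components of $H_{U_i}$. For each step from $x$ to $y$ with label $A_i$, add an arc from the component of $x^+$ in layer $i$ to the component of $y^-$ in layer $i+1$.

A directed $t$-cycle in this digraph gives a closed walk whose label is contained in $U_1^\infty A_1\cdots U_t^\infty A_t$, so $\network$ is inconsistent. Conversely, suppose that $\network$ is inconsistent and has passed the test. Then it has a closed walk with an irreflexive transient label. By Corollary~\ref{cor:cut}, this walk has a cut of size $t\le\kappa$. The cut is a $t$-cycle in the digraph for $U_i=[W_i]$ and $A_i=[a_i]$.

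Subdivide each digraph so that it has $\kappa$ layers, and take the disjoint union. This is the required instance of $\Cyc_\kappa$, of size $O(m)$.

\paragraph{Minimal labelling for finite $\rho$.}
By Lemma~\ref{lem:walk}, it is enough to answer $O(m)$ questions of the following form: given $u,v$ and a basic relation $\delta$, is there a walk from $u$ to $v$ whose label is disjoint from $\delta$? The questions with $u=v$ and $\delta=\id$ decide consistency, and all minimal relations of an inconsistent network are empty.

Given such a walk, write it as $W_1a_1\cdots W_ta_tW_{t+1}$ with $U_i=[W_i]$ and $A_i=[a_i]$, choosing $t\ge0$ least such that
\begin{equation}\label{eq:open}
\delta\cap U_1^\infty A_1\cdots U_t^\infty A_tU_{t+1}^\infty=\varnothing .
\end{equation}
If $t\ge1$, apply Lemma~\ref{lem:cut} with $s=t+1$ and $A_s=\delta^{-1}$. The indices $1,\dots,t$ are needed by minimality, so $t\le\rho$.

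For each $\delta$ and each sequence satisfying \eqref{eq:open} with $t\le\rho$, build $t+1$ layers of components and the arcs between consecutive layers as before. Query the pair formed by the component of $u^-$ in the first layer and that of $v^+$ in the last. A path for one of these queries exists iff there is a walk as required. Pad each digraph to $\rho+1$ layers and take the disjoint union. This is the required instance of $\Pth_\rho$, and the proof of Theorem~\ref{thm:main} is complete. \qed

\section{The Ranks of a Calculus}

The ranks were defined from a subalgebra. In this section we show that they are invariants of the calculus, and identify them.

\subsection{Strong Order Rank}

Regard finite subsets of $\uni$ as structures with the basic relations. These structures have the amalgamation property. Indeed, take two of them that agree on their common part, and view their union as a network. A closed walk that is not contained in one structure splits into segments, each lying in one structure and having both ends in the common part. Replacing each segment by a single step shrinks the label and gives a closed walk in the common part. So the union is consistent by Lemma~\ref{lem:walk}, and a solution is an amalgam.

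By Fra\"iss\'e's theorem \cite{Hodges}, there is a unique countable homogeneous structure $\gen$ with these finite substructures. We call it the \emph{homogeneous model} of $\qcm$; for RCC8 it was used in \cite{BW}. A network is consistent iff it has a solution in $\gen$. The model has quantifier elimination, and it satisfies every countable set of constraints whose finite subsets are consistent.

\begin{definition}[\cite{Shelah,Conant}]
Let $k\ge2$. A formula $\varphi(\bar x,\bar y)$ \emph{has the strong order property of level $k$} in $\gen$ if there are tuples $\bar a_0,\bar a_1,\dots$ with $\varphi(\bar a_s,\bar a_t)$ for all $s<t$, but no tuples $\bar b_i$ $(i\in\mathbb{Z}_k)$ with $\varphi(\bar b_{i-1},\bar b_i)$ for all $i$. The \emph{strong order rank} of $\gen$ is the supremum of the levels that occur, or $1$ if none does.
\end{definition}

For $k\ge3$ this is Shelah's property $\mathrm{SOP}_k$. Level $2$ is the order property, so rank $1$ means that $\gen$ is stable. We differ from \cite{Conant} only at the two ends, by giving finite structures rank $1$ and by allowing the value $\infty$ for all unbounded cases.

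\begin{theorem}\label{thm:sop}
Let $\qcm$ satisfy \eqref{a1} and \eqref{a2}. For every distributive subalgebra $\sub$ of $\qcm$, the rank $\rho(\sub)$ is the strong order rank of $\gen$.
\end{theorem}
\begin{proof}
Suppose first that $\rho=k$ is finite and $k\ge2$. By Proposition~\ref{prop:rank}, there is a sharp critical word $(R_1,\dots,R_k)$. Let $G$ have vertices $(s,i)\in\mathbb{N}\times\mathbb{Z}_k$ and arcs $(s,i-1)\to(t,i)$ for $s<t$. It is acyclic, so by Lemma~\ref{lem:layer} all finite parts of $\network(G)$ are consistent. Hence $\network(G)$ has a solution in $\gen$. This gives an infinite chain of $k$-tuples for the formula
\[
\varphi(\bar x,\bar y)=\bigwedge_{i\in\mathbb{Z}_k}(x_{i-1}\,R_i\,y_i).
\]
A $k$-cycle of $\varphi$ would make $R_1\cdots R_k$ reflexive. So $\varphi$ has level $k$.

If $\rho=\infty$, take a pumping pair $(e,B)$. Then $e$ is transitive in $\gen$, and it is not symmetric because $e^\sharp\ne e$. So $e\setminus e^{-1}$ is a non-empty strict partial order. All elements of $\gen$ are conjugate under automorphisms, so none is maximal. This order has an infinite chain and no cycles, and thus has every level.

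Conversely, let $\varphi$ have level $k\ge2$. We show that $\rho\ge k$. By Ramsey's theorem and compactness, we may index the chain by $\mathbb{Q}$ and assume that the basic relation between coordinates $a_s^x$ and $a_t^y$ depends only on $x$, $y$ and the order of $s$ and $t$.

Form a network with variables $(i,x)$ for $i\in\mathbb{Z}_k$. It has an \emph{inner} constraint from $(i,x)$ to $(i,y)$, given by the basic relation of $(a_0^x,a_0^y)$. It also has an \emph{outer} constraint from $(i,x)$ to $(i+1,y)$, given by that of $(a_0^x,a_1^y)$. By quantifier elimination, a solution in $\gen$ would be a $k$-cycle of $\varphi$. So some closed walk has an irreflexive label. By Corollary~\ref{cor:cut}, it has a cut $W_1c_1\cdots W_rc_r$ with $r\le\rho$.

Assign the relations $=$, $<$ and $>$ on $\mathbb{Q}$ to inner, forward outer and backward outer steps, respectively. The label of a step from $(i,x)$ to $(i',y)$ holds of $(a_s^x,a_t^y)$ whenever $(s,t)$ is in the assigned relation. The same is true of a walk and the composite of the assigned relations.

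If $W_j$ has only inner steps, assign $=$ to it. If it has an outer step, the composite contains $<$ or $>$. Both ${<}\circ{>}\circ{<}$ and ${>}\circ{<}\circ{>}$ equal $\mathbb{Q}^2$, so $[W_j]^\infty$ then holds for all pairs $(s,t)$, and we assign $\mathbb{Q}^2$ to $W_j$.

The product of the cut is irreflexive, so the composite of the relations assigned to $W_1,c_1,\dots,W_r,c_r$ contains no pair $(s,s)$. Hence no $W_j$ has an outer step, some $c_j$ is outer, and all outer $c_j$ have the same direction. As the walk is closed, their number is a positive multiple of $k$. Therefore $k\le r\le\rho$. \qed
\end{proof}

In particular, minimal labelling takes linear time if $\gen$ is stable. Otherwise it is at least as hard as the all-edges triangle problem.

\subsection{Counting Scenarios}

For $k\ge2$, let $T_k$ be the following instance of $\Cyc_k$. It is the disjoint union of a directed $2k$-cycle, a directed $3k$-cycle, and $k$ oriented cycles of length $k+2$. The $i$th of these goes once round the layers and crosses from $V_{i-1}$ to $V_i$ by a zigzag: forward, backward, forward. There is no directed $k$-cycle in $T_k$.

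\begin{lemma}\label{lem:test}
A word of length $k\ge2$ over $\sub^+$ with irreflexive product is sharp and critical iff the network $\network(T_k)$ for this word is consistent.
\end{lemma}
\begin{proof}
Necessity is Lemma~\ref{lem:layer}(a). If $\network(T_k)$ is consistent, the zigzag cycles show that the word is critical. The other two cycles show that the square and the cube of its product are reflexive, and hence so are all higher powers. \qed
\end{proof}

Combining this test with a Ramsey argument, we prove the next result in the Appendix.

\begin{theorem}\label{thm:indep}
If $\qcm$ satisfies \eqref{a1} and \eqref{a2}, then all distributive subalgebras of $\qcm$ have the same ranks $\kappa$ and $\rho$.
\end{theorem}

The least value of $\kappa$ can be recognised by counting.

\begin{theorem}\label{thm:count}
Let $\qcm$ satisfy \eqref{a1} and \eqref{a2} and have a distributive subalgebra. Let $\sigma(n)$ be its number of consistent scenarios on $n$ variables. If $\kappa=1$, then $\sigma(n)=2^{O(n\log n)}$. If $\kappa\ge2$, then $\sigma(2n)\ge2^{n^2}$.
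\end{theorem}
\begin{proof}
If $\kappa\ge2$, take a sharp critical word $(R_1,R_2)$ and two layers of $n$ vertices. Join each of the $n^2$ pairs by one arc, in either direction. All the resulting networks are consistent by Lemma~\ref{lem:layer}. No two share a scenario, since $R_1\cap R_2^{-1}=\varnothing$.

Let $\kappa=1$. Let $q$ be the number of basic relations, and let $d$ be the size of the layer $V_1$ of $T_2$. For distinct basic $\alpha,\beta$, the word $(\alpha,\beta^{-1})$ has an irreflexive product, so its network $\network(T_2)$ is inconsistent by Lemma~\ref{lem:test}. This network prescribes $\alpha$ or $\beta$ on some pairs in $V_0\times V_1$, with at most one constraint on each pair. Hence there are no $d$ elements of $\gen$ to which other elements are related in all $2^d$ patterns of $\alpha$ and $\beta$.

Realise a consistent scenario by $b_1,\dots,b_i\in\gen$. By homogeneity, its consistent extensions by one variable correspond to the functions that send $j$ to the basic relation of $(x,b_j)$, for $x\in\gen$. Natarajan's lemma \cite{Natarajan} says that a family of functions from an $i$-set to a $q$-set has at most $(iq^2)^D$ members, unless there are $D+1$ points, with two distinct values chosen at each, on which all $2^{D+1}$ combinations occur. For $D=dq^2$, some $d$ of those points would have the same two values, which we have excluded. So $\sigma(i+1)\le(iq^2)^D\sigma(i)$, and the bound follows. \qed
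\end{proof}

Call $\qcm$ \emph{semialgebraic} if $\uni\subseteq\mathbb{R}^d$ and its basic relations are defined on $\uni$ by Boolean combinations of polynomial inequalities.

\begin{corollary}\label{cor:semi}
If a semialgebraic calculus satisfies \eqref{a1} and \eqref{a2}, then consistency over each of its distributive subalgebras is decidable in time $O(m)$.
\end{corollary}
\begin{proof}
The scenario of $n$ elements is determined by the signs of $O(n^2)$ polynomials of bounded degree in $dn$ variables. These have $n^{O(n)}$ sign patterns \cite{PR}. So $\kappa=1$ by Theorem~\ref{thm:count}, and Theorem~\ref{thm:main} applies. \qed
\end{proof}

\section{Further Discussion}

In this section we compute the ranks of some calculi and draw consequences for running times.

\subsection{Particular Calculi}

An irreflexive idempotent $e$ gives a pumping pair $(e,\id)$, because $e^\sharp$ is a rotation of $eee^{-1}=ee^{-1}$. Each of the six calculi of \cite{LL} has such a basic relation, for instance $<$, \emph{before}, or $\mathbf{NTPP}$. So $\rho=\infty$ for all six. The calculi PA, IA, CRA and RA (on rectangles) are semialgebraic and have $\kappa=1$.

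For RCC8, take $e=\mathbf{NTPP}$ and $B=\mathbf{DC}$. Then $eB=B$ and $ee^{-1}=BB=\star$, so $(e,B)$ is a sharp pumping pair and $\kappa=\infty$. The same holds for RCC5 with $\mathbf{PP}$ and $\mathbf{DR}$. Consistency over any distributive subalgebra of RCC5 or RCC8 is thus equivalent to $\Cyc_\infty$.

Finite ranks come from qualitative distances. Let $\qcm_k$ be the calculus of the homogeneous universal metric space with distances $0,1,\dots,k$, with one basic relation for each distance. The intervals of distances form a subalgebra, which is distributive by Theorem~\ref{thm:LL}. A product of distances is reflexive iff the largest is at most the sum of the others. Hence, for $k\ge2$, the word $(1,\dots,1,k)$ of length $k$ is critical. Every letter of a critical word differs from $\id$ and so contains a positive distance, and any $k+1$ or more positive distances have a reflexive product. Therefore $\kappa=\rho=k$, in agreement with \cite{Conant}.

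Finally, consider the product of $\qcm_k$ and PA, with the subalgebra of products of intervals and convex PA relations. A (transient) critical word of the product projects to a (transient) critical word in one of the two coordinates. Conversely, such a word in one coordinate lifts by taking $\id$ in the other. So the product has $\kappa=k$ and $\rho=\infty$. All pairs of ranks allowed by Proposition~\ref{prop:rank} therefore occur; see Table~\ref{tab:ranks}.

\begin{table}
\centering
\begin{tabular}{l|c|c|l|l}
Calculus & $\kappa$ & $\rho$ & Consistency & Minimal labelling\\ \hline
Equality ($\qcm_1$) & $1$ & $1$ & linear & linear\\
$\qcm_2$ & $2$ & $2$ & linear & $\Pth_2$\\
$\qcm_k$, $k\ge3$ & $k$ & $k$ & $\Cyc_k$ & $\Pth_k$\\
PA, IA, CRA, RA & $1$ & $\infty$ & linear & $\Pth_\infty$\\
$\qcm_k\otimes\mathrm{PA}$ & $k$ & $\infty$ & $\Cyc_k$ & $\Pth_\infty$\\
RCC5, RCC8 & $\infty$ & $\infty$ & $\Cyc_\infty$ & $\Pth_\infty$
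\end{tabular}
\caption{Complexity over any distributive subalgebra, up to linear-time reductions.}\label{tab:ranks}
\end{table}

\subsection{Running Times}

Searching $\Gamma$ from each vertex $(u,\id)$ computes the whole minimal network in time $O(nm)$. Taking the transitive closure of $\Gamma$ \cite{FM} computes it in time $O(m+n^{\omega+\varepsilon})$ for any $\varepsilon>0$, where $\omega$ is the exponent of matrix multiplication. These two bounds need only Lemma~\ref{lem:walk}. In comparison, every triangulation of a bounded-degree expander has $\Omega(n^3)$ triangles. If $\rho\ge2$, then Lemma~\ref{lem:layer}(b) with $k=2$ reduces Boolean matrix multiplication to computing the whole minimal network.

For finite $\kappa\ge3$, Theorem~\ref{thm:main} and the cycle algorithm of \cite{AYZ} decide consistency in time $O(m^{2-1/\lceil\kappa/2\rceil})$. Any improvement for $\Cyc_\kappa$ transfers to the calculus, and conversely.

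The \emph{$k$-cycle hypothesis} \cite{Ancona} states that for each $\varepsilon>0$ there is a $k$ such that no randomised algorithm detects $k$-cycles in digraphs with $m$ arcs in time $O(m^{2-\varepsilon})$. Splitting the layer $V_0$ into two copies reduces $\Cyc_k$ to $\Cyc_\infty$ and to $\Pth_\infty$; compare \cite{Pairs}. We obtain the following dichotomy.

\begin{corollary}
Assume the $k$-cycle hypothesis, and let $\sub$ be as in Theorem~\ref{thm:main}. Then $\Cons(\sub)$ is solvable in time $O(m^{2-\varepsilon})$ for some $\varepsilon>0$ iff there is no sharp pumping pair. In particular, this is impossible for RCC5 and RCC8. It is also impossible for $\Lab(\sub)$ over any of PA, IA, CRA, RA, RCC5 and RCC8.
\end{corollary}

These lower bounds extend to every subalgebra of the calculus that contains $\star$, distributive or not. Such a subalgebra contains the one generated by the basic relations and $\star$, which is distributive and has the same ranks by Theorem~\ref{thm:indep}.

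\section{Conclusion}

For calculi satisfying \eqref{a1} and \eqref{a2}, we have classified consistency and minimal labelling over all distributive subalgebras up to linear-time reductions. The answer is given by two computable invariants of the calculus, one of which is the strong order rank of its homogeneous model. The classification is relative to the graph problems $\Cyc_k$ and $\Pth_k$, whose own complexity is not known unconditionally. The constants in our reductions depend on the size of the subalgebra, and we make no claim about practical performance. It remains open whether the tractable subalgebras that are not distributive admit a similar classification.

\section*{Appendix}

\noindent\textbf{Proof of Theorem~\ref{thm:indep}.}
For $\rho$ the claim follows from Theorem~\ref{thm:sop}. For $\kappa$, by Proposition~\ref{prop:rank}(b), it suffices to turn a sharp critical word $(R_1,\dots,R_k)$ with $k\ge2$ into a sharp critical word of basic relations, since such a word lies in every subalgebra. We replace $R_1$ by a basic relation. The other letters are then treated in turn by rotation. The argument is one step of the partite construction of Ne\v{s}et\v{r}il and R\"odl \cite{NR}.

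Let $L$ be the bipartite graph on the layers $V_0$ and $V_1$ of $T_k$ formed by the arcs from $V_0$ to $V_1$. Let $q$ be the number of basic relations. By the induced Ramsey theorem for bipartite graphs (\cite[Lemma 9.3.3]{Diestel}, iterated to allow $q$ colours), there is a finite bipartite graph $H$ with the following property. For every $q$-colouring of its edges, $H$ contains an induced copy of $L$, respecting the two sides, whose edges all have one colour.

Take the sides of $H$ as layers $V_0$ and $V_1$, and direct its edges from $V_0$ to $V_1$. Extend every side-respecting induced copy of $L$ in $H$ to a copy of $T_k$, using new vertices for all other layers. Call the result $G$.

We claim that $G$ has no directed $k$-cycle. The part of such a cycle that leads from $V_1$ round to $V_0$ lies in a single copy of $T_k$, because different copies share no vertices outside $V_0\cup V_1$. The remaining arc is an edge of $H$ between two vertices of that copy. It belongs to the copy, since $L$ was induced. This would give a $k$-cycle in $T_k$, which is impossible.

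By Lemma~\ref{lem:layer}(a), $\network(G)$ has a solution. Colour each edge of $H$ by the basic relation that holds on it in this solution. A copy of $L$ with a single colour $\alpha\subseteq R_1$ extends to a copy of $T_k$. The solution, restricted to this copy, solves $\network(T_k)$ for the word $(\alpha,R_2,\dots,R_k)$. The product of this word is contained in $R_1\cdots R_k$ and is therefore irreflexive. By Lemma~\ref{lem:test}, the word is sharp and critical. \qed

\end{document}
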